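\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ep}{\epsilon}
\newcommand{\tb}{\bar{\theta}}
\newcommand{\qbic}{\mathrm{QBIC}}

\title[Cumulants and the selected lag order]{Cumulants and the selected lag order in misspecified logistic regression with autoregressive input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A binary response depends on finitely many lags of an autoregressive input, a logistic model is fitted although the true link is different, and the number of lags is chosen by the quasi-Bayesian information criterion or by BIC.
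For a non-Gaussian AR(1) input with coefficient $\rho$, the selected order is shown to be generically asymptotic to $\log n/\{2(r-1)\log(1/|\rho|)\}$, where $r\ge3$ is the order of the first non-zero higher cumulant of the innovations.
This rate involves neither the true link nor the true order.
The selected order is further located within two consecutive integers, and the growth law is extended to inputs of higher order.
\end{abstract}

\maketitle

\section{Introduction}

Logistic regression on the past values of an input series is a basic generalized linear model for dependent binary data.
Its user has to choose a link function and a number of lags.
The link is usually a matter of convention, and the number of lags is left to an information criterion.

Eguchi \cite{Egu} expanded the marginal quasi-likelihood of possibly misspecified generalized linear models with dependent observations, continuing the work of Schwarz \cite{Sch} and Lv and Liu \cite{LvLiu}.
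The resulting quasi-Bayesian information criterion (QBIC) is consistent for the optimal member of a fixed list of models.
One example in \cite{Egu} fits logistic models to probit data (Section 4.2).
Another selects the number of lags of an AR(1) input under the correct link, with no fixed list, and is followed by the remark that the law of the input need not be specified (Section 4.3).
The innovations are Gaussian in both.

We put these two examples together and ask: \emph{how many lags does the QBIC select when the link is wrong, and which feature of the law of the input decides this number?}

For an AR(1) input with coefficient $\rho\neq0$, the selected order $\hat m_n$ satisfies
\begin{align}
\frac{\hat m_n}{\log n}\xrightarrow{P}\frac{1}{2d\log(1/|\rho|)},\qquad d\in\{2,3,\ldots,\infty\},
\label{intro}
\end{align}
unless the true lag polynomial cancels the autoregressive root.
We give a formula for $d$.
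We then show that generically $d=r-1$, where $r\ge3$ is the order of the first non-zero higher cumulant of the innovations.
In particular, for every analytic non-logistic link and every bounded innovation law, $d=r-1$ at almost every parameter value.
Thus innovations with non-zero skewness lead to $3/2$ times as many lags as symmetric innovations with non-zero excess kurtosis, however small the skewness is.
For finite $d$ we also show that $\hat m_n$ concentrates on two explicit consecutive integers.

Three lines of earlier work are close to this question.
First, Brillinger \cite{Bri}, Ruud \cite{Ruu} and Li and Duan \cite{LiDua} showed that a wrong link only rescales the slopes when the covariates are Gaussian or satisfy a linear regression condition.
Kubkowski and Mielniczuk \cite{KM17,KM19} studied the support of the optimal logistic parameter and its consistent selection from independent data.
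The linear regression condition is not available here, since the backward regression of a non-Gaussian autoregression is in general nonlinear (Rosenblatt \cite{Ros}).

Second, in system identification, Enqvist and Ljung \cite{EnqLju} characterized the inputs for which every nonlinear system with finite memory has a least squares linear approximation with the same memory.
Wong, Schoukens and Godfrey \cite{WSG} computed such approximations for polynomial nonlinearities and non-Gaussian inputs, and found powers of the impulse response weighted by higher moments.
This is the closest precedent for Theorem \ref{coef}.
In our problem the approximation is itself nonlinear and is defined only implicitly.
The two links can then cancel each other, and Theorem \ref{generic} is needed to exclude this.

Third, logarithmic growth of a selected order is known for autoregressions fitted to ARMA processes (Shibata \cite{Shi}, Hannan and Kavalieris \cite{HanKav}).
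There the true order is infinite and the rate is read from the spectrum.
In \eqref{intro} the true order is finite, and inputs with the same spectrum give different rates.

Section \ref{setup} introduces the model and describes the optimal parameter.
Section \ref{main} expands the QBIC over a growing list of models and determines the selected order.
Examples are given in Section \ref{ex}.
Section \ref{proofs} and the Supplementary Material contain the proofs.

\section{Optimal parameter of distributed-lag logistic regression}\label{setup}

We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $|\cdot|_1$ for the $\ell^1$ norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm.
The symbol $\lesssim$ denotes inequality up to a constant factor, and $\asymp$ denotes such inequalities in both directions.

\subsection{Model setup}

\begin{ass}\label{A1}
The innovations $\ep_j$, $j\in\mathbb{Z}$, are i.i.d.\ with mean $0$, variance $1$ and finite moments of all orders.
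The input is the stationary solution of $Z_j=\sum_{i=1}^{\nu}\phi_iZ_{j-i}+\ep_j$, where
\[
\phi(z):=1-\sum_{i=1}^{\nu}\phi_iz^i=\prod_{i=1}^{\nu}(1-\rho_iz),\qquad \max_i|\rho_i|<1.
\]
\end{ass}

\begin{ass}\label{A2}
Given the input, the $Y_j$ are independent Bernoulli variables with success probabilities $G(U_j)$, where $U_j=\alpha+\sum_{k=1}^{q}\theta^*_kZ_{j-k}$.
The function $G:\R\to(0,1)$ has bounded derivatives of all orders, and $G'>0$.
\end{ass}

Let $b(x)=\log(1+e^x)$ and $\Lambda=b'$.
We call $G$ the true link, and say that it is \emph{logistic} if $\Lambda^{-1}\circ G$ is affine.
Put $X_j=(1,Z_{j-1},Z_{j-2},\ldots)'$.
For $\theta=(\theta_0,\theta_1,\ldots)\in\ell^2$, the logarithmic quasi-likelihood and its mean per observation are
\[
\HH_n(\theta)=\sum_{j=1}^n\{Y_jX_j'\theta-b(X_j'\theta)\},\qquad
\HH_0(\theta)=E[G(U_0)X_0'\theta-b(X_0'\theta)].
\]
Model $m$ has the parameter space $\Theta_m=\{\theta:\theta_k=0\text{ for }k>m\}$.
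It uses the vector $X_j^{(m)}$ of the first $m+1$ coordinates of $X_j$.
The quasi-maximum likelihood estimator (QMLE) $\hat\theta_{m,n}$ maximizes $\HH_n$ over $\Theta_m$.

\begin{ass}\label{A3}
The candidates are Models $1,\ldots,M_n$, where $M_n/\log n\to\infty$ and $M_n=O(n^{\mu})$ for some $\mu<1/2$.
We observe $Y_1,\ldots,Y_n$ and $Z_{1-M_n},\ldots,Z_{n-1}$.
\end{ass}

Compared with \cite[Section 4.3]{Egu}, we start the input in its stationary law, shift its time index by one, include an intercept, and do not bound the parameter space.

\subsection{Asymptotic behavior of the optimal lag coefficients}

Let $\tb^{(m)}$ and $\tb$ maximize $\HH_0$ over $\Theta_m$ and over $\ell^2$, respectively.
They exist and are unique by Lemma \ref{pop}.
The loss from using only $m$ lags is the non-increasing sequence
\[
D_m=\HH_0(\tb)-\HH_0(\tb^{(m)}).
\]
Write the true and the optimal linear predictor in terms of the innovations:
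\[
U:=U_0=\alpha+\sum_{k\ge1}u_k\ep_{-k},\qquad V:=X_0'\tb=a_0+\sum_{k\ge1}a_k\ep_{-k}.
\]
Here $\sum_ku_kz^k=\sum_k\theta^*_kz^k/\phi(z)$, so that $u_k$ decays geometrically.
Define
\[
\beta=E[\Lambda'(V)],\qquad c=\frac{E[G'(U)]}{\beta},\qquad
\delta_s=E[G^{(s)}(U)]-c^sE[\Lambda^{(s)}(V)].
\]
Let $\kappa_s$ be the $s$th cumulant of $\ep_0$.
With $\inf\emptyset=\infty$, put
\[
r=\inf\{s\ge3:\kappa_s\ne0\},\qquad d=\inf\{s\ge2:\kappa_{s+1}\delta_s\neq0\}.
\]
Clearly $d\ge r-1$, and $r=\infty$ exactly when $\ep_0$ is Gaussian.

\begin{thm}\label{coef}
Let Assumptions \ref{A1} and \ref{A2} hold.
If $d<\infty$, then as $k\to\infty$
\[
a_k=cu_k+\gamma u_k^d+O(|u_k|^{d+1}),\qquad \gamma:=\frac{\kappa_{d+1}\delta_d}{d!\,\beta}\ne0.
\]
If $d=\infty$, then $a_k=cu_k+O(|u_k|^N)$ for every $N$.
\end{thm}

The linear term $cu_k$ is reproduced by $q$ lags of the input.
The term $\gamma u_k^d$ in general is not, and it is the source of the additional lags.
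The next theorem shows, in three senses, that $d$ generically takes its smallest possible value.

\begin{thm}\label{generic}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\ep_0$ is not Gaussian and $G$ is not logistic.
\begin{itemize}
\item[(i)] There is a non-empty open set $\mathcal{A}\subset\R$, depending only on $G$ and $r$, such that for each $\alpha\in\mathcal{A}$ we have $d=r-1$ for all sufficiently small $\theta^*\ne0$.
If $G$ is real analytic, then $\R\setminus\mathcal{A}$ is discrete.
\item[(ii)] If $G$ is real analytic and $\ep_0$ is bounded, then $d=r-1$ for all $(\alpha,\theta^*)\in\R^{q+1}$ outside a closed set of Lebesgue measure zero.
\item[(iii)] Fix $(\alpha,\theta^*)$ such that $u_i+u_k\neq0$ for all $i,k\ge1$.
If $d\ne r-1$, then there is $g\in C_c^\infty(\R)$ such that the link $G+tg$ has $d=r-1$ for all sufficiently small $t\neq0$.
\end{itemize}
\end{thm}

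Both theorems are proved in the Supplementary Material.

\section{Quasi-Bayesian information criterion for lag selection}\label{main}

\subsection{Stochastic expansion}

The criteria of \cite{Egu} take the form
\begin{align*}
\qbic^{(m)}&=-2\HH_n(\hat\theta_{m,n})+\log\det\bigg(\sum_{j=1}^n\Lambda'(X_j'\hat\theta_{m,n})X_j^{(m)}X_j^{(m)\prime}\bigg),\\
\mathrm{BIC}^{(m)}&=-2\HH_n(\hat\theta_{m,n})+(m+1)\log n.
\end{align*}
We set both equal to $+\infty$ if the QMLE does not exist or is not unique.

\begin{thm}\label{expansion}
Under Assumptions \ref{A1}--\ref{A3}, with probability tending to one the QMLE exists and is unique for all $m\le M_n$.
Moreover,
\[
\qbic^{(m)}-\qbic^{(l)}=(m-l)\log n-2n(D_l-D_m)+o_p(1)\{nD_l+(m-l)\log n\},
\]
where $o_p(1)$ is uniform over $1\le l<m\le M_n$ with $l\le(\log n)^{3/2}$.
The same expansion holds for the BIC.
\end{thm}

The results below use the criterion only through this expansion, so they also hold for the BIC.

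\subsection{Growth of the selected order}

Let $\hat m_n$ be the largest minimizer of $\qbic^{(m)}$ over $1\le m\le M_n$.
Put $\varrho=\limsup_k|u_k|^{1/k}$.
This equals $\max_i|\rho_i|$ unless $\sum_k\theta^*_kz^k$ cancels the corresponding zeros of $\phi$.

\begin{thm}\label{growth}
Let Assumptions \ref{A1}--\ref{A3} hold.
If $d<\infty$, $\varrho>0$ and $|\rho_i|\ne\varrho^d$ for all $i$, then
\[
\frac{\hat m_n}{\log n}\xrightarrow{P}\frac{1}{2d\log(1/\varrho)}.
\]
If $d=\infty$ or $\varrho=0$, then $\hat m_n/\log n\xrightarrow{P}0$.
\end{thm}

The condition $|\rho_i|\ne\varrho^d$ prevents the autoregression from absorbing the term $u_k^d$.
It is automatic for $\nu=1$, where a much finer statement holds.
For this case we also consider the forward search used in \cite[Section 4.3]{Egu}.
It returns the first $m$ with $\qbic^{(m)}<\qbic^{(m+1)}$, or $M_n$ if there is none, and we denote its result by $\tilde m_n$.

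\begin{thm}\label{exact}
Let Assumptions \ref{A1}--\ref{A3} hold with $\nu=1$ and $\rho:=\rho_1\neq0$.
Suppose that $d<\infty$ and $\tau:=\sum_{k=1}^q\theta^*_k\rho^{-k}\ne0$, and put
\[
B=\beta\bigg(\gamma\tau^d\,\frac{\rho-\rho^d}{1-\rho^{d+1}}\bigg)^2,\qquad
t_n=\frac{\log n-\log\log n+\log B}{2d\log(1/|\rho|)}.
\]
Then, for every $\eta>0$,
\[
\lim_{n\to\infty}P[\,t_n-\eta<\hat m_n<t_n+1+\eta\,]=1.
\]
Furthermore, $D_m>D_{m+1}$ for all large $m$.
If this inequality holds for all $m\ge1$, then $P[\tilde m_n=\hat m_n]\to1$.
\end{thm}

In particular, $P[\hat m_n=\lceil t_n\rceil]\to1$ along any sequence of sample sizes for which $t_n$ stays away from the integers.

\begin{rem}\label{finite}
Let $\theta^*_q\neq0$.
If $G$ is logistic, then $(\tb_k)_{k\ge1}$ is a positive multiple of $(\theta^*,0,0,\ldots)$.
The same holds if $\ep_0$ is Gaussian, because Stein's identity turns \eqref{score} below into $a_k=cu_k$, as in \cite{Bri}.
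In both cases $D_m=0$ exactly when $m\ge q$, and Theorem \ref{expansion} gives $P[\hat m_n=q]\to1$.
Hence the growth needs both a wrong link and a non-Gaussian input.
\end{rem}

\begin{rem}
Theorem \ref{exact} does not conflict with the consistency theorem of \cite{Egu}.
Since $D_m$ is eventually strictly decreasing, the optimal model among Models $1,\ldots,M$ is Model $M$ for every large fixed $M$.
\end{rem}

\section{Examples}\label{ex}

\subsection{Probit responses}

Take $G=\Phi$, the standard normal distribution function, and an AR(1) input with $\rho=0.6$.
These are the link of \cite[Section 4.2]{Egu} and the coefficient of \cite[Section 4.3]{Egu}.
Theorem \ref{generic} (ii), Theorem \ref{growth} and Remark \ref{finite} give the following limits, for every $q$ and almost every $(\alpha,\theta^*)$.
All four inputs have the same autocovariance function.

\begin{center}
\begin{tabular}{lcc}\hline
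Standardized innovation law & $r$ & limit of $\hat m_n/\log n$\\ \hline
Bernoulli with success probability $\neq1/2$ & $3$ & $0.489$\\
Uniform & $4$ & $0.326$\\
$0,\pm\sqrt3$ with probabilities $2/3,1/6,1/6$ & $6$ & $0.196$\\
Gaussian & $\infty$ & $0$ (and $P[\hat m_n=q]\to1$)\\ \hline
\end{tabular}
\end{center}

Theorem \ref{generic} (i) also covers unbounded innovations.
For $r=4$, the function $A_0$ in its proof has $A_0(0)=(4/\pi-1)/\sqrt{2\pi}\neq0$, so $0\in\mathcal{A}$.
Laplace innovations therefore give the limit $0.326$ for $\alpha=0$ and every small $\theta^*$ with $\tau\ne0$.
These statements are asymptotic.
When the two links are close, $B$ is small and the growth becomes visible only in large samples.

\subsection{A spurious geometric lag}

In the setting of Theorem \ref{exact}, we have $u_k=\tau\rho^k$ for $k\ge q$ and $\tb_k=a_k-\rho a_{k-1}$ for $k\ge2$.
Theorem \ref{coef} gives
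\[
\tb_k\sim\gamma\tau^d(1-\rho^{1-d})\rho^{dk}.
\]
The response has memory $q$, but the optimal logistic model shows an infinite geometric lag.
For innovations with non-zero skewness its ratio is generically $\rho^2$.
This ratio describes the input and carries no information on how long the input acts on the response.

\section{Proofs}\label{proofs}

We need two lemmas, which are proved in the Supplementary Material.
Let $\Gamma(\theta)=E[\Lambda'(X_0'\theta)X_0X_0']$, regarded as an operator on $\ell^2$.

\begin{lem}\label{pop}
Under Assumptions \ref{A1} and \ref{A2}, the following hold.
\begin{itemize}
\item[(i)] $\|X_0'v\|_p\asymp|v|$ for each $p\ge2$.
The map $\Gamma$ is bounded and Lipschitz in operator norm, and it is uniformly positive definite on bounded sets.
\item[(ii)] The maximizers $\tb$ and $\tb^{(m)}$ exist, are unique and lie in a common ball, and
\[
D_m\asymp|\tb^{(m)}-\tb|^2\asymp\sum_{k>m}\tb_k^2.
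\]
\end{itemize}
\end{lem}

We may take $Y_j=1\{\omega_j\le G(U_j)\}$, where the $\omega_j$ are i.i.d.\ uniform on $(0,1)$ and independent of the input.
Put $\zeta_j=(\ep_j,\omega_j)$.
For a function $F$ of $(\zeta_j)$, let $F^{[i]}$ be its value when $\zeta_i$ is replaced by an independent copy.
For a stationary sequence $\xi_j=\xi(\zeta_j,\zeta_{j-1},\ldots)$, we use the dependence measure of Wu \cite{Wu} in the form
\[
\langle\xi\rangle_p=\|\xi_0\|_p+\sum_{t\ge0}\|\xi_0-\xi_0^{[-t]}\|_p.
\]
Finally, put $R_j=Y_j-\Lambda(X_j'\tb)$ and $S_n[v]=n^{-1/2}\sum_{j=1}^nR_jX_j'v$.

\begin{lem}\label{mom}
Under Assumptions \ref{A1} and \ref{A2}, the following hold for each $p\ge2$.
\begin{itemize}
\item[(i)] $\langle Y\rangle_p<\infty$, $\langle X'v\rangle_p\lesssim|v|_1$ and $\langle\xi\tilde\xi\rangle_p\le\langle\xi\rangle_{2p}\langle\tilde\xi\rangle_{2p}$.
For bounded Lipschitz $f$, $\langle f(\xi,\tilde\xi)\rangle_p\lesssim1+\langle\xi\rangle_p+\langle\tilde\xi\rangle_p$.
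\item[(ii)] $\|\sum_{j=1}^nw_j(\xi_j-E\xi_0)\|_p\lesssim|w|\langle\xi\rangle_p$ for all $n$ and $w\in\R^n$.
\item[(iii)] $\|S_n[v]\|_p\lesssim|v|$ for all $n$ and $v\in\ell^2$.
\end{itemize}
\end{lem}

\subsection{Proof of Theorem \ref{expansion}}

Put $v_m=\tb^{(m)}-\tb$ and $K_n=(\log n)^{3/2}$.
By Theorem \ref{coef}, $a_k$ decays geometrically, and so does $\tb_k=a_k-\sum_i\phi_ia_{k-i}$ $(k>\nu)$.
By Lemma \ref{pop}, $|v_m|$ decays geometrically in $m$.
Hence the sums $\sum_k|v_{m,k}|^{1/2}\le(m+1)|v_m|^{1/2}+\sum_{k>m}|\tb_k|^{1/2}$ are bounded, and
\begin{align}
|v_m|_1^2\le|v_m|\Big(\sum_k|v_{m,k}|^{1/2}\Big)^2\lesssim|v_m|\asymp D_m^{1/2}.
\label{l1}
\end{align}
In particular, $|v_m|_1$ decays geometrically and $\sup_m|\tb^{(m)}|_1<\infty$.

\emph{Step 1: expansion within each model.}
Define
\[
\Delta_m=\frac1{\sqrt n}\sum_{j=1}^n\{Y_j-\Lambda(X_j'\tb^{(m)})\}X_j^{(m)},\qquad
\Gamma_{m,n}(\theta)=\frac1n\sum_{j=1}^n\Lambda'(X_j'\theta)X_j^{(m)}X_j^{(m)\prime},
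\]
and put $\Gamma_m=E[\Gamma_{m,n}(\tb^{(m)})]$ and $Q_m=\Delta_m'\Gamma_m^{-1}\Delta_m$.
We have $E[\Delta_m]=0$, and the eigenvalues of $\Gamma_m$ lie in a fixed compact subset of $(0,\infty)$.
By Lemma \ref{mom} (i) and (ii), the entries of $\Delta_m$ and of $\sqrt n\{\Gamma_{m,n}(\tb^{(m)})-\Gamma_m\}$ are bounded in every $L^p$, uniformly in $m$ and $n$.

Let $\eta=(1/2-\mu)/8$.
By Markov's inequality and a union bound, with probability tending to one all these entries for $m\le M_n$, and all observed $Z_j$, are at most $n^\eta$ in absolute value.
We work on this event.

On the ball $\{\theta\in\Theta_m:|\theta-\tb^{(m)}|\le\sqrt m\,n^{-1/2+2\eta}\}$ we have
\[
\max_{1\le j\le n}|X_j'(\theta-\tb^{(m)})|\lesssim M_nn^{-1/2+3\eta}\lesssim n^{-5\eta}.
\]
Also $\|\Gamma_{m,n}(\tb^{(m)})-\Gamma_m\|\lesssim n^{-7\eta}$.
Using $|(\log\Lambda')'|\le1$ as in Bach \cite{Bac}, we obtain on this ball
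\[
(1-Cn^{-5\eta})\Gamma_m\le\Gamma_{m,n}(\theta)\le(1+Cn^{-5\eta})\Gamma_m.
\]
On its boundary, $\HH_n(\theta)-\HH_n(\tb^{(m)})\le Cmn^{3\eta}-C^{-1}mn^{4\eta}<0$ for large $n$.
By concavity, the QMLE exists, is unique and lies in the ball.

The Hessian bounds place $\HH_n$ between two quadratic functions on the ball, and the maximizers of both lie in the ball.
Therefore $2\HH_n(\hat\theta_{m,n})=2\HH_n(\tb^{(m)})+Q_m\{1+O(n^{-5\eta})\}$.
Since $Q_m\lesssim mn^{2\eta}$, we get, uniformly in $m\le M_n$,
\begin{align}
\qbic^{(m)}=-2\HH_n(\tb^{(m)})-Q_m+(m+1)\log n+\log\det\Gamma_m+O(mn^{-3\eta}).
\label{step1}
\end{align}
The BIC satisfies \eqref{step1} without the determinant.
For $l\le K_n$ we have $m\le K_n+(m-l)$, so the remainders at $l$ and $m$ are $o(m-l)$.

\emph{Step 2: the determinant and the quadratic form.}
Let $\bar\Delta_m$, $\bar\Gamma_m$ and $\bar Q_m$ be defined like $\Delta_m$, $\Gamma_m$ and $Q_m$, with $\tb$ in place of $\tb^{(m)}$.
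Since $\|\Gamma_m-\bar\Gamma_m\|\lesssim|v_m|$, the logarithms of their determinants differ by $O(m|v_m|)=O(1)$.
The ratio $\det\bar\Gamma_{m+1}/\det\bar\Gamma_m$ is a Schur complement, so it lies between the extreme eigenvalues of $\bar\Gamma_{m+1}$.
It follows that
\begin{align}
\log\det\Gamma_m-\log\det\Gamma_l=O(m-l).
\label{det}
\end{align}

Next, $\Lambda(x+y)-\Lambda(x)=yf_1(x,y)$ with $f_1$ bounded and Lipschitz.
The entries of $\Delta_m-\bar\Delta_m$ have mean zero, so Lemma \ref{mom} shows that their $L^2$ norms are $O(|v_m|_1)$.
Thus $E|Q_m-\bar Q_m|\lesssim m|v_m|_1$.
This is summable in $m$, and hence $\sup_m|Q_m-\bar Q_m|=O_p(1)$.

Apply the Gram--Schmidt procedure to the coordinate vectors, with the inner product given by $\Gamma(\tb)$.
This yields $e_k\in\Theta_k$ with $|e_k|\lesssim1$ and
\[
\bar Q_m=\sum_{k=0}^mS_n[e_k]^2.
\]
By Lemma \ref{mom} (iii), the fourth moments of the $S_n[e_k]$ are bounded.
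Hence $\max_{k\le2K_n}S_n[e_k]^2=O_p(K_n^{1/2})=o_p(\log n)$.
Also $E[(2^{-i}\bar Q_{2^i})^2]\lesssim1$.
Since $\bar Q_m$ increases with $m$, summing over $O(\log n)$ dyadic scales gives $\max_{1\le m\le M_n}\bar Q_m/m=O_p(\sqrt{\log n})$.
We use the first bound if $m\le2K_n$, and the second if $m>2K_n$, in which case $m\le2(m-l)$.
We conclude that, uniformly,
\begin{align}
Q_m-Q_l=o_p(1)(m-l)\log n.
\label{quad}
\end{align}

\emph{Step 3: the quasi-likelihood at the optimal parameters.}
Put $N_m=\HH_n(\tb^{(m)})-\HH_n(\tb)+nD_m$, which has mean zero.
Write $b(x+y)-b(x)-\Lambda(x)y=y^2f_2(x,y)$ with $f_2$ bounded and Lipschitz.
Then $N_m$ equals $\sqrt nS_n[v_m]$ minus the centered sum of $(X_j'v_m)^2f_2(X_j'\tb,X_j'v_m)$.
Lemma \ref{mom} and \eqref{l1} give
\[
\|N_m\|_4\lesssim\sqrt n\,(|v_m|+|v_m|_1^2)\lesssim\sqrt{nD_m}.
\]
Hence $|N_m|\le O_p(K_n^{1/4})\sqrt{nD_m}$ uniformly in $m\le K_n$.
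Moreover, $\sum_{m>K_n}\|N_m\|_4\to0$, because $D_m$ decays geometrically.
Since $K_n^{1/4}=o(\sqrt{\log n})$ and $D_m\le D_l$, we have $|N_l|+|N_m|=o_p(1)(nD_l+\log n)$ uniformly.
Together with \eqref{step1}--\eqref{quad}, this proves the theorem.
\qed

\subsection{Proof of Theorem \ref{growth}}

For $k>\max(q,\nu)$ we have $u_k=\sum_i\phi_iu_{k-i}$ and $\tb_k=a_k-\sum_i\phi_ia_{k-i}$.
Under the hypotheses of the first assertion, Theorem \ref{coef} therefore gives, for some $\varrho_1<\varrho^d$,
\[
\tb_k=\gamma y_k+O(\varrho_1^k),\qquad y_k:=u_k^d-\sum_{i=1}^\nu\phi_iu_{k-i}^d.
\]
A product of linearly recurrent sequences is linearly recurrent.
Hence $\sum_ku_k^dz^k$ is rational, and its radius of convergence is $\varrho^{-d}$.
By hypothesis, multiplication by $\phi(z)$ removes no pole on the circle $|z|=\varrho^{-d}$.
Thus $(y_k)$ eventually satisfies a linear recurrence, say of order $N$, and $\limsup_k|y_k|^{1/k}=\varrho^d$.

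The Jordan form of the companion matrix shows that $|(y_k,\ldots,y_{k+N-1})|^{1/k}$ converges, and its limit must be $\varrho^d$.
By Lemma \ref{pop} (ii),
\[
D_m^{1/m}\to\varrho^{2d}.
\]
If $d=\infty$ or $\varrho=0$, then $\tb_k$ decays faster than any geometric sequence by Theorem \ref{coef}, and $D_m^{1/m}\to0$.

Let $x$ be the asserted limit of $\hat m_n/\log n$.
Fix $\eta>0$ and put $l_n=\lceil(x+\eta)\log n\rceil$.
Then $nD_{l_n}\to0$, and Theorem \ref{expansion} gives, uniformly in $l_n<m\le M_n$,
\[
\qbic^{(m)}-\qbic^{(l_n)}=\{1+o_p(1)\}(m-l_n)\log n.
\]
For $1\le l\le(x-\eta)\log n$ we have $nD_l/\log n\to\infty$ uniformly, and the same theorem gives
\[
\qbic^{(l_n)}-\qbic^{(l)}=-\{2+o_p(1)\}nD_l.
\]
Hence $P[(x-\eta)\log n<\hat m_n\le l_n]\to1$.
\qed

\subsection{Proof of Theorem \ref{exact}}

Put $\lambda=\rho^d$.
We first show that
\begin{align}
2D_m\sim\frac{B\lambda^{2m}}{1-\lambda^2}.
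\label{Dm}
\end{align}
Let $\LL\subset L^2$ be the Hilbert space with orthonormal basis $1,\ep_{-1},\ep_{-2},\ldots$.
The subspace $\LL_m=\{X_0'\theta:\theta\in\Theta_m\}$ consists of the elements whose coefficients with index $k\ge m$ are proportional to $\rho^k$.
Let $\mathcal{E}_m$ be the squared distance from $V$ to $\LL_m$.

For $m\ge q$ we have $cU\in\LL_m$, and the $k$th coefficient of $V-cU$ is $\gamma\tau^d\lambda^k+O(|\rho\lambda|^k)$.
Projecting $(\lambda^k)_{k\ge m}$ on $(\rho^k)_{k\ge m}$ gives
\[
\mathcal{E}_m\sim\gamma^2\tau^{2d}\lambda^{2m}\bigg\{\frac1{1-\lambda^2}-\frac{1-\rho^2}{(1-\rho\lambda)^2}\bigg\}
=\frac{\gamma^2\tau^{2d}(\rho-\lambda)^2\lambda^{2m}}{(1-\lambda^2)(1-\rho\lambda)^2}
=\frac{B\lambda^{2m}}{\beta(1-\lambda^2)}.
\]

Let $\tilde{\mathcal{E}}_m$ be the corresponding squared distance for the norm $E[\Lambda'(V)W^2]^{1/2}$, $W\in\LL$.
By Lemma \ref{pop}, this norm is equivalent to the $L^2$ norm.
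Consider the quadratic form $W\mapsto E[\{\Lambda'(V)-\beta\}W^2]$.
Its non-zero matrix entries are inner products of the centered variable $\Lambda'(V)-\beta$ with members of the three families
\[
(\ep_{-k})_k,\qquad(\ep_{-i}\ep_{-k})_{i<k},\qquad(\ep_{-k}^2-1)_k.
\]
Each family is orthogonal and has constant norm.
By Bessel's inequality the form is Hilbert--Schmidt, so it tends to zero along weakly null sequences.

Since $\bigcup_m\LL_m$ is dense, the normalized residual of the projection of $V$ on $\LL_m$ tends weakly to zero, for either norm.
The $L^2$ residual therefore gives $\tilde{\mathcal{E}}_m\le\{\beta+o(1)\}\mathcal{E}_m$, and the weighted residual gives $\tilde{\mathcal{E}}_m\ge\{\beta+o(1)\}\mathcal{E}_m$.
Finally, Lemma \ref{pop} (i) and Taylor's formula give
\[
2\{\HH_0(\tb)-\HH_0(\tb+v)\}=\{1+O(|v|)\}\,v'\Gamma(\tb)v.
\]
Apply this at $\tb^{(m)}$ and at the parameter of the weighted projection, both of which tend to $\tb$.
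We obtain $2D_m\sim\tilde{\mathcal{E}}_m$, which proves \eqref{Dm}.

By \eqref{Dm} and the definition of $t_n$,
\begin{align}
2n(D_m-D_{m+1})=\chi_m\lambda^{2(m-t_n)}\log n,
\label{incr}
\end{align}
where $\chi_m\to1$ and $\chi_m$ does not depend on $n$.
In particular, $D_m>D_{m+1}$ for large $m$.

We may assume $\eta<1/2$.
Choose $m_1$ such that $|\lambda|^{\eta}\le\chi_m\le|\lambda|^{-\eta}$ and $D_m\lesssim D_m-D_{m+1}$ for all $m\ge m_1$.
For $m_1\le m\le t_n-\eta$, the quantity \eqref{incr} is at least $|\lambda|^{-\eta}\log n$.
It therefore exceeds $\log n$ by at least a fixed positive multiple of $nD_m+\log n$.
By Theorem \ref{expansion}, with probability tending to one,
\begin{align}
\qbic^{(m+1)}<\qbic^{(m)}\quad\text{for all }m_1\le m\le t_n-\eta.
\label{down}
\end{align}
Now put $l_n=\lceil t_n+\eta\rceil$.
For $m\ge l_n$, the quantity \eqref{incr} is at most $|\lambda|^{\eta}\log n$, and $nD_{l_n}=O(\log n)$.
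Hence, with probability tending to one,
\begin{align}
\qbic^{(m)}>\qbic^{(l_n)}\quad\text{for all }l_n<m\le M_n.
\label{up}
\end{align}
Since $P[\hat m_n\ge m_1]\to1$ by Theorem \ref{growth}, the first assertion follows from \eqref{down} and \eqref{up}.

If $D_m>D_{m+1}$ for all $m$, then Theorem \ref{expansion} extends \eqref{down} to the finitely many $m<m_1$.
So $\tilde m_n$ and $\hat m_n$ both lie in $(t_n-\eta,t_n+1+\eta)$ with probability tending to one.
This interval contains at most two integers, and the two rules choose between them by the same comparison.
\qed

\section{Supplementary Material}

Each proof in this section depends only on those that precede it here.

\subsection{Proof of Lemma \ref{pop}}

\emph{Proof of (i).}
The coefficients of $X_0'v$ in the basis $1,\ep_{-1},\ep_{-2},\ldots$ are obtained by keeping $v_0$ and convolving $(v_k)_{k\ge1}$ with the coefficients of $1/\phi$.
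This map and its inverse are bounded on $\ell^1$ and on $\ell^2$.
The Marcinkiewicz--Zygmund inequality then gives $\|X_0'v\|_p\asymp|v|$.
Since $\Lambda'$ and $\Lambda''$ are bounded, H\"older's inequality shows that $\Gamma$ is bounded and Lipschitz.

By the Paley--Zygmund inequality, there is $c_0>0$ with $P[|X_0'v|\ge c_0|v|]\ge2c_0$ for all $v$.
For $\theta$ in a bounded set, Chebyshev's inequality gives $K$ with $P[|X_0'\theta|>K]\le c_0$.
Hence $v'\Gamma(\theta)v\ge c_0^3\Lambda'(K)|v|^2$.

\emph{Proof of (ii).}
Put $T=\min\{G(U),1-G(U)\}>0$, and choose $c_1>0$ with $P[T<c_1]\le c_0$.
Since $b(x)\ge\max(x,0)$,
\[
\HH_0(\theta)\le-E[T|X_0'\theta|]\le-c_1c_0^2|\theta|.
\]
Thus $\HH_0$ is continuous, strictly concave and coercive, and it has a unique maximizer on every closed subspace.
As $\HH_0(0)=-\log2$, all these maximizers lie in a fixed ball centered at $0$.
On that ball, (i) gives $\HH_0(\tb)-\HH_0(\theta)\asymp|\theta-\tb|^2$.
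Applying this to $\tb^{(m)}$ and to the truncation of $\tb$ after coordinate $m$, we obtain
\[
\sum_{k>m}\tb_k^2\le|\tb^{(m)}-\tb|^2\lesssim D_m\lesssim\sum_{k>m}\tb_k^2.
\]
This proves the lemma.
\qed

\subsection{Proof of Theorem \ref{coef}}

We use the cumulant expansion \cite[Proposition 3.1]{LytPas}.
It states that, if $f$ has bounded continuous derivatives of orders $1,\ldots,N+1$, then
\[
\bigg|E[\ep_0f(\ep_0)]-\sum_{s=0}^N\frac{\kappa_{s+1}}{s!}E[f^{(s)}(\ep_0)]\bigg|\le C_NE|\ep_0|^{N+2}\sup|f^{(N+1)}|.
\]
Let $W=w_0+\sum_kw_k\ep_{-k}\in\LL$.
Conditioning on all innovations other than $\ep_{-k}$ and using $\kappa_1=0$, we get
\begin{align}
E[\ep_{-k}f(W)]=\sum_{s=1}^N\frac{\kappa_{s+1}}{s!}w_k^sE[f^{(s)}(W)]+O(|w_k|^{N+1})
\label{cum}
\end{align}
uniformly in $k$.
For a polynomial $f$ of degree at most $N$, \eqref{cum} holds with no remainder, by the recursion between moments and cumulants.

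The gradient of $\HH_0$ vanishes at $\tb$.
This means that $G(U)-\Lambda(V)$ is orthogonal to $\LL$, that is,
\begin{align}
E[G(U)]=E[\Lambda(V)],\qquad E[\ep_{-k}G(U)]=E[\ep_{-k}\Lambda(V)]\quad(k\ge1).
\label{score}
\end{align}
Using \eqref{cum} with $N=1$ on both sides gives $\beta a_k+O(a_k^2)=O(|u_k|)$.
Since $a_k\to0$, it follows that $|a_k|\lesssim|u_k|$ for large $k$.

For general $N$, put $\psi(x)=\sum_{s=1}^N\kappa_{s+1}E[\Lambda^{(s)}(V)]x^s/s!$.
By \eqref{cum}, \eqref{score} and $\delta_1=0$,
\[
\psi(a_k)-\psi(cu_k)=\sum_{s=2}^N\frac{\kappa_{s+1}\delta_s}{s!}u_k^s+O(|u_k|^{N+1}).
\]
The left side equals $(a_k-cu_k)\{\beta+O(|u_k|)\}$.
The theorem follows by taking $N=d$, or any $N$ if $d=\infty$.
\qed

\subsection{Proof of Lemma \ref{mom}}

For $t\ge1$ we have $\|Y_0-Y_0^{[-t]}\|_p^p=E|G(U)-G(U^{[-t]})|\lesssim|u_t|$, and so $\langle Y\rangle_p<\infty$.
The bound for $X'v$ follows from the $\ell^1$ bound in the proof of Lemma \ref{pop}.
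The remaining claims in (i) follow from H\"older's inequality and the Lipschitz property.

For $F\in L^p$, the martingale differences of $F$ with respect to $\mathcal{F}_i=\sigma(\zeta_j;j\le i)$ are $E[F-F^{[i]}|\mathcal{F}_i]$.
The inequalities of Burkholder and Minkowski therefore give
\begin{align}
\|F-EF\|_p^2\lesssim\sum_{i\in\mathbb{Z}}\|F-F^{[i]}\|_p^2.
\label{ES}
\end{align}
For $F=\sum_jw_j\xi_j$, we have $\|F-F^{[i]}\|_p\le\sum_j|w_j|\|\xi_0-\xi_0^{[i-j]}\|_p$.
Young's convolution inequality now gives (ii).

For (iii), Theorem \ref{coef} gives $\tb\in\ell^1$, and so $\langle R\rangle_{2p}<\infty$.
By \eqref{score}, both $R_0$ and $F:=\sqrt nS_n[v]$ have mean zero.
Write $X_j'v=v_0+\sum_{t}g_t\ep_{j-t}$, where $g_t=0$ for $t\le0$ and $|g|\lesssim|v|$.
Then
\[
F-F^{[i]}=\sum_{j=1}^n(R_j-R_j^{[i]})(X_j'v)^{[i]}+(\ep_i-\ep_i^{[i]})\sum_{j=1}^ng_{j-i}R_j.
\]
H\"older's inequality, together with (ii) for the last sum, gives
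\[
\|F-F^{[i]}\|_p\lesssim|v|\sum_{j=1}^n\|R_0-R_0^{[i-j]}\|_{2p}+\Big(\sum_{j=1}^ng_{j-i}^2\Big)^{1/2}.
\]
The sum over $i$ of the squares of the right side is $O(n|v|^2)$, so \eqref{ES} proves (iii).
\qed

\subsection{Proof of Theorem \ref{generic}}

Put $s=r-1\ge2$.
Then $d=r-1$ if and only if $\delta_s\ne0$.

\emph{Proof of (i).}
Let $h=\Lambda^{-1}\circ G$.
Fix $\alpha$, and put $\sigma^2=\sum_ku_k^2\asymp|\theta^*|^2$ and $t=\sigma^2/2$.
We expand $\delta_s$ as $\sigma\to0$.
In the expansions, functions written without an argument are evaluated at $\alpha$.

Define $\tilde\theta$ by $X_0'\tilde\theta=h+(U-\alpha)h'$.
Taylor's formula gives $|G(U)-\Lambda(X_0'\tilde\theta)|\lesssim(U-\alpha)^2$, so the gradient of $\HH_0$ at $\tilde\theta$ has norm $O(\sigma^2)$.
The Hessian $-\Gamma$ does not depend on $\theta^*$ and is uniformly negative definite on bounded sets.
By concavity, $|\tb-\tilde\theta|=O(\sigma^2)$.
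Consequently $a_0=h+O(\sigma^2)$, $\mathrm{Var}(V)=2t(h')^2+O(\sigma^3)$ and $E|V-a_0|^3=O(\sigma^3)$.
For $f$ with bounded derivatives, it follows that
\begin{align*}
E[f(U)]&=f+tf''+O(\sigma^3),\\
E[f(V)]&=f(h)+(a_0-h)f'(h)+t(h')^2f''(h)+O(\sigma^3).
\end{align*}
Since $G''=h''\Lambda'(h)+(h')^2\Lambda''(h)$, the first equation in \eqref{score} gives $a_0-h=th''+O(\sigma^3)$.
Hence
\[
E[f(V)]=f\circ h+t(f\circ h)''+O(\sigma^3).
\]

Put $w=h'>0$, $L_i=\Lambda^{(i)}\circ h$ and $\Pi=L_s/L_1$.
As $G'=wL_1$,
\[
c=\frac{G'+tG'''}{L_1+tL_1''}+O(\sigma^3)=w+t\Big(w''+2w'\frac{L_1'}{L_1}\Big)+O(\sigma^3).
\]
Substitute this in $\delta_s=G^{(s)}+tG^{(s+2)}-c^s(L_s+tL_s'')+O(\sigma^3)$.
Put $A_0=G^{(s)}-w^sL_s$ and use $G^{(s+2)}=A_0''+(w^sL_s)''$.
The terms containing $w''$ and $L_s''$ cancel, leaving
\[
\delta_s=A_0+t(A_0''+A_1)+O(\sigma^3),\qquad
A_1:=sw^{s-2}w'L_1\{(s-1)w'\Pi+2w\Pi'\}.
\]
Let $\mathcal{A}=\{A_0\ne0\}\cup\{A_0''+A_1\ne0\}$.
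This set is open, and for $\alpha\in\mathcal{A}$ we have $\delta_s\neq0$ for all small $\sigma>0$.

Suppose that $\mathcal{A}$ is empty, so that $A_0$ and $A_1$ vanish identically.
The equation $A_0=0$ reads
\[
G^{(s)}=(G')^s\,\frac{\Lambda^{(s)}}{(\Lambda')^s}\big(\Lambda^{-1}(G)\big).
\]
This is an analytic differential equation of order $s\ge2$ in normal form.
Hence $G$ and $h$ are real analytic.
As $h$ is not affine, the zeros of $w'$ are isolated.
Then $A_1=0$ forces $(s-1)w'\Pi+2w\Pi'=0$ everywhere, and so
\[
w^{s-1}\Pi^2\ \text{is constant}.
\]
The function $\Pi$ is a non-zero polynomial in $G$, so it is bounded and not identically zero.
The constant is therefore positive.
It follows that $\Pi$ has no zero and that $\inf w>0$.
The latter implies $h(\R)=\R$, and so $\Lambda^{(s)}$ has no real zero.
This contradicts Rolle's theorem, because $\Lambda^{(s-1)}$ vanishes at $\pm\infty$.

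Thus $\mathcal{A}$ is non-empty.
If $G$ is analytic, then $A_0$ and $A_0''+A_1$ are analytic and do not both vanish identically, so $\R\setminus\mathcal{A}$ is discrete.

\emph{Proof of (ii).}
It suffices to show that $\delta_s$ is a real analytic function of $(\alpha,\theta^*)\in\R^{q+1}$.
Indeed, it is not identically zero by (i), and its zero set is then closed and null.

For $x\in\ell^1$ put $W_x=x_0+\sum_kx_k\ep_{-k}$, which is bounded by a constant times $|x|_1$.
For real analytic $f$, define
\[
\Psi_f(x)=\big(E[f(W_x)],\,E[\ep_{-1}f(W_x)],\,E[\ep_{-2}f(W_x)],\ldots\big).
\]
The function $f$ extends holomorphically to a convex neighborhood of any compact interval.
Hence, on a small complex $\ell^1$-ball around any real point, all coordinates of $\Psi_f$ are holomorphic, and
\[
|E[\ep_{-k}f(W_x)]|=|E[\ep_{-k}\{f(W_x)-f(W_x-x_k\ep_{-k})\}]|\lesssim|x_k|.
\]
So the truncations of $\Psi_f$ are uniformly bounded in $\ell^1$ and converge uniformly on compact sets.
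Therefore $\Psi_f:\ell^1\to\ell^1$ is analytic.

At a real point $x$, the derivative of $\Psi_\Lambda$ is the matrix of the form $W\mapsto E[\Lambda'(W_x)W^2]$ in the basis $1,\ep_{-1},\ldots$.
Subtract $E[\Lambda'(W_x)]$ times the identity.
The same differencing, applied once or twice, bounds the remaining entries.
They are $0$ at $(0,0)$, $O(|x_k|)$ at $(0,k)$, $(k,0)$ and $(k,k)$, and $O(|x_ix_k|)$ at $(i,k)$ for distinct $i,k\ge1$.
These entries are absolutely summable and so define a compact operator on $\ell^1$.
The derivative is injective, being positive definite, and hence it is invertible by the Fredholm alternative.

The equations \eqref{score} read $\Psi_\Lambda(a)=\Psi_G(\alpha,u_1,u_2,\ldots)$.
Their solution is unique in $\ell^2$ by strict concavity, and it lies in $\ell^1$ by Theorem \ref{coef}.
By the analytic inverse function theorem, $a\in\ell^1$ depends analytically on $(\alpha,\theta^*)$.
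The same is then true of $\beta$, $c$ and $\delta_s$.

\emph{Proof of (iii).}
For $g\in C_c^\infty(\R)$ and small $t$, the link $G+tg$ satisfies Assumption \ref{A2}.
By Lemma \ref{pop} (i) and the implicit function theorem in $\ell^2$, the optimal parameter $\tb$ is differentiable in $t$.
Its derivative at $0$ is $\Gamma(\tb)^{-1}E[g(U)X_0]$.
Hence
\begin{align}
\frac{\partial\delta_s}{\partial t}\bigg|_{t=0}=E[g^{(s)}(U)-Kg'(U)-Wg(U)],
\label{deriv}
\end{align}
where $K\in\R$ and $W=w_0+\sum_kw_k\ep_{-k}\in\LL$ do not depend on $g$.
Since $\delta_s=0$ at $t=0$, it suffices to find $g$ for which \eqref{deriv} is non-zero.

Suppose that there is none.
By truncation and dominated convergence, the right side of \eqref{deriv} then vanishes for all polynomials $g$.
For these, \eqref{cum} gives
\[
E[Wg(U)]=w_0E[g(U)]+\sum_{j\ge1}\frac{\kappa_{j+1}T_j}{j!}E[g^{(j)}(U)],\qquad T_j:=\sum_{k\ge1}w_ku_k^j.
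\]
Taking $g(x)=1,x,x^2,\ldots$ in turn shows that $\kappa_{s+1}T_s=s!$ and that $\kappa_{j+1}T_j=0$ for all $j>s$.

In $T_j$, collect the terms with equal values of $u_k$.
By hypothesis, distinct values have distinct moduli, and they accumulate only at $0$.
Since $T_s\ne0$, some value has a non-zero total weight.
Because $\sum_k|w_ku_k|<\infty$, the value of largest modulus with non-zero total weight dominates as $j\to\infty$.
Hence $T_j\neq0$ for all large $j$, and so only finitely many cumulants of $\ep_0$ are non-zero.
By Marcinkiewicz's theorem \cite{Mar}, a law with this property is Gaussian.
This contradiction proves (iii).
\qed

\end{document}
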